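\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\z}{\bm{z}}
\newcommand{\OCV}{\mathrm{OCV}}

\title{An Orthogonal Splitting Proof of the Variance Limits\\ of Approximate Control Variate Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the three main theorems of Gorodetsky, Geraci, Eldred, and Jakeman on approximate control variates. These state that the multifidelity Monte Carlo and recursive difference estimators cannot outperform one control variate with known mean, whereas two non-recursive estimators converge to the optimal control variate built from all the models. We obtain all three from one Pythagorean identity. The high-fidelity sample average is split into orthogonal pieces, and each piece is matched with a regression residual. No covariance matrix of the estimator is assembled or inverted. The same argument gives an explicit convergence rate, and it allows linearly dependent models and arbitrary overlaps among the samples that estimate the low-fidelity means.
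\end{abstract}

\section{Introduction}

Monte Carlo (MC) estimation of the mean of an expensive simulation can often be accelerated with cheaper, correlated models. When the means of these models are known, they serve as control variates (CV), and the smallest attainable variance is that of a linear regression residual \cite{GS,LW}. In uncertainty quantification the means usually have to be estimated from further samples. Multilevel Monte Carlo (MLMC) \cite{Giles} and multifidelity Monte Carlo (MFMC) \cite{PWG} do this recursively. Gorodetsky, Geraci, Eldred, and Jakeman \cite{GGEJ} placed both methods in the class of approximate control variate (ACV) estimators. They proved that the recursion imposes a ceiling on the variance reduction, and they designed two estimators, ACV-IS and ACV-MF, that remove it.

The proofs in \cite{GGEJ} treat the four estimators separately and rest on six appendices. They compute the covariances of the correction terms and optimize the weights. Convergence is then obtained by passing to the limit inside a matrix inverse. Parts of this work can be shortened with other known results. The MFMC variance formula \cite[Lemma~3.3]{PWG} follows by expanding all pairwise covariances of nested sample means, a method also used in the recent vector-valued extension \cite{DTT}. Bomarito et al.\ \cite{BLWL} give the covariance entries for arbitrary sample sets, which leaves the matrix problem to be analyzed for each scheme. The work closest to ours is that of Schaden and Ullmann \cite{SU}. They prove a sharp lower bound on the variance of linear unbiased multilevel estimators, and they show that their best linear unbiased estimator approaches it. ACV-IS is an estimator of this kind, while ACV-MF in general is not \cite{GJE}. Moreover, a bound valid for all linear unbiased combinations of the given evaluations cannot yield the MFMC ceiling, because MFMC and ACV-MF can use exactly the same evaluations.

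In this paper we replace these calculations with one observation. Two weighted sample sums are uncorrelated if \emph{either} their weight vectors are orthogonal \emph{or} their integrands are uncorrelated. Using the two reasons together, we write down a random variable that is uncorrelated with every correction term, and whose variance is therefore a lower bound for all choices of weights. Our contributions are:
\begin{enumerate}
\item a splitting identity for ACV estimators, Proposition~\ref{prop:split};
\item a derivation of each main theorem of \cite{GGEJ} from this identity in a few lines; and
\item finite-sample bounds, under weaker hypotheses, in place of the limits taken in \cite{GGEJ}.
\end{enumerate}
The three theorems appear here as follows (numbers in \cite{GGEJ} refer to the arXiv version).
\begin{itemize}
\item Theorem~\ref{th:mfmc} contains \cite[Theorem~2.5]{GGEJ}: MFMC is no better than the best single CV.
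\item Theorem~\ref{th:rdiff} contains \cite[Theorem~2.8]{GGEJ}: the weighted recursive difference estimator is no better than the single CV given by its first low-fidelity model.
\item Theorem~\ref{th:acv} contains \cite[Theorem~3.6]{GGEJ}: ACV-IS and ACV-MF converge to the optimal CV that uses every model.
\end{itemize}

The ingredients are classical. Certifying minimum variance by zero correlation with estimators of zero is the criterion of Lehmann and Scheff\'e \cite{LS}, and the projection view of CVs is described in \cite{GS}. Differences of nested averages are orthogonal for the same reason as Helmert contrasts, and this fact underlies the known MFMC formulas \cite{DTT,GGEJ,PWG}. With a single piece, our lower bound is essentially that of \cite{SU}. What we add, to our knowledge, is the splitting into pieces that carry different residuals, together with its exact remainder. No result from these references is used in the proofs. As in the theorems of \cite{GGEJ}, the weights are deterministic, and model costs play no role.

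In \S\ref{sec:frame} we prove the identity and apply it to the recursive estimators; in \S\ref{sec:acv} we apply it to the convergent estimators; and in \S\ref{sec:example} we evaluate the bounds on a model problem.

\section{A splitting framework for control variates}\label{sec:frame}

This section fixes notation, proves the splitting identity, and derives the two ceilings from it. Let $Q$ be the high-fidelity model and $Q_1,\dots,Q_M$ the low-fidelity models. All are real functions of one random input, with finite positive variances $\sigma^2,\sigma_1^2,\dots,\sigma_M^2$. Let $\rho_i$ be the correlation of $Q$ and $Q_i$, and let $\tau_i=\sigma_i/\sigma$.

\subsection{Control variates with known means}

For $S\subseteq\{1,\dots,M\}$, let
\[
Y_S=Q+\sum_{i\in S}\beta_i^S Q_i
\]
be a combination of this form with least variance. Its coefficients come from the orthogonal projection of $Q-\mathbb{E}Q$ onto the span of the $Q_i-\mathbb{E}Q_i$, $i\in S$, so they exist even if the models are linearly dependent. The residual of a projection satisfies
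\begin{equation}\label{eq:resid}
\Cov(Y_S,Q_i)=0\quad(i\in S),\qquad\text{and hence}\qquad
\Cov(Y_S,Q)=\Var Y_S=:(1-R_S^2)\,\sigma^2 .
\end{equation}
With $N$ samples and known means, the optimal CV estimator that uses the models in $S$ is the sample average of $Y_S$ plus a constant. Its variance is $(1-R_S^2)\sigma^2/N$. We have $R_\emptyset^2=0$, and for one model $\beta_i^{\{i\}}=-\rho_i/\tau_i$ and $R_{\{i\}}^2=\rho_i^2$. For the set of all models we write $\beta_i$ and $R^2_{\OCV}$.

\subsection{Control variates with estimated means}

Let $\omega_1,\dots,\omega_n$ be all the inputs that an estimator uses. They are independent and identically distributed. For $a\in\mathbb{R}^n$, write $a[f]=\sum_j a_jf(\omega_j)$. By independence,
\begin{equation}\label{eq:product}
\Cov\big(a[f],\,b[g]\big)=(a\cdot b)\,\Cov(f,g).
\end{equation}
A sample set is a nonempty set $A\subseteq\{1,\dots,n\}$. Let $u_A$ be the vector equal to $1/|A|$ on $A$ and to $0$ elsewhere. Then $u_A[f]$ is the MC average of $f$ over $A$, and $\|u_A\|^2=1/|A|$.

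An ACV estimator \cite{GGEJ} is specified by a high-fidelity sample set $\z$ of size $N$ and two sample sets $\z_i^1,\z_i^2$ for each low-fidelity model:
\begin{equation}\label{eq:acv}
\tilde Q(\alpha)=u[Q]+\sum_{i=1}^M\alpha_i\,d_i[Q_i],
\qquad u=u_{\z},\qquad d_i=u_{\z_i^1}-u_{\z_i^2}.
\end{equation}
Its sample ratios are $r_i=|\z_i^2|/N$. Its \emph{variance reduction} $R^2$ is defined by the least-squares problem
\[
\min_{\alpha\in\mathbb{R}^M}\Var\tilde Q(\alpha)=(1-R^2)\,\frac{\sigma^2}{N}.
\]

\begin{proposition}[Orthogonal splitting]\label{prop:split}
Let $u=p_1+\dots+p_J$ with pairwise orthogonal $p_k\in\mathbb{R}^n$. For each $k$, let $S_k$ contain every $i$ such that $p_k\cdot d_i\neq0$, and put $W=\sum_k p_k[Y_{S_k}]$. Then
\begin{equation}\label{eq:split}
R^2=\sum_{k=1}^J N\|p_k\|^2\,R_{S_k}^2\;-\;\frac{N}{\sigma^2}\,\min_\alpha\Var\big(\tilde Q(\alpha)-W\big).
\end{equation}
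\end{proposition}

\begin{proof}
By \eqref{eq:resid} and \eqref{eq:product},
\begin{align*}
\Cov\big(W,d_i[Q_i]\big)&=\sum_k(p_k\cdot d_i)\Cov(Y_{S_k},Q_i)=0,\\
\Cov\big(W,u[Q]\big)&=\sum_k\|p_k\|^2\Var Y_{S_k}=\Var W.
\end{align*}
In the first line every term has a zero factor: the covariance if $i\in S_k$, and the inner product otherwise. Thus $W$ is uncorrelated with $\tilde Q(\alpha)-W$, and
\[
\Var\tilde Q(\alpha)=\sigma^2\sum_k\|p_k\|^2(1-R_{S_k}^2)+\Var\big(\tilde Q(\alpha)-W\big).
\]
Now use $\sum_k\|p_k\|^2=\|u\|^2=1/N$ and minimize over $\alpha$.
\end{proof}

In words, each piece of the high-fidelity average is helped only by the models whose weight vectors are not orthogonal to it. Dropping the last term of \eqref{eq:split} bounds $R^2$ from above. Inserting any particular $\alpha$ bounds $R^2$ from below.

\subsection{Nested recursion}

\begin{definition}[MFMC]
The sample sets are nested, $\z=\z_0\subseteq\z_1\subseteq\dots\subseteq\z_M$, with $\z_i^1=\z_{i-1}$ and $\z_i^2=\z_i$. We set $r_0=1$.
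\end{definition}

\begin{theorem}[Ceiling for MFMC]\label{th:mfmc}
The MFMC estimator satisfies
\[
R^2=\sum_{i=1}^M\Big(\frac1{r_{i-1}}-\frac1{r_i}\Big)\rho_i^2\;\le\;\Big(1-\frac1{r_M}\Big)\max_i\rho_i^2 .
\]
In particular, under the assumption $|\rho_1|=\max_i|\rho_i|$ of \cite{GGEJ}, we have $R^2\le\rho_1^2$, strictly if $\rho_1\ne0$.
\end{theorem}

\begin{proof}
The vector $d_i$ vanishes outside $\z_i$ and its entries sum to zero, so it is orthogonal to every vector that is constant on $\z_i$. This includes $u_{\z_j}$ for $j\ge i$, and hence $d_j$ for $j>i$. Therefore
\[
u=d_1+\dots+d_M+u_{\z_M}
\]
is an orthogonal splitting, and $N\|d_i\|^2=N\|u_{\z_{i-1}}\|^2-N\|u_{\z_i}\|^2=1/r_{i-1}-1/r_i$. Apply \eqref{eq:split} with the set $\{i\}$ for the piece $d_i$ and the set $\emptyset$ for the last piece. The remainder is zero, because $\tilde Q(\alpha)=W$ when $\alpha_i=\beta_i^{\{i\}}$. This gives the equality, and the inequality follows by telescoping.
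\end{proof}

\subsection{Difference recursion}

\begin{definition}[W-RDiff]
The sets $\z,\z_1^2,\dots,\z_M^2$ are pairwise disjoint, with $\z_1^1=\z$ and $\z_i^1=\z_{i-1}^2$ for $i\ge2$.
\end{definition}

This is the weighted recursive difference estimator of \cite{GGEJ}, whose levels use independent samples. The weights $\alpha_i=-1$ give MLMC with a fixed finest level.

\begin{theorem}[Ceiling for W-RDiff]\label{th:rdiff}
The W-RDiff estimator satisfies
\[
\Big(1-\frac1{r_1}\Big)\rho_1^2\;\le\;R^2\;\le\;\rho_1^2 .
\]
Thus no choice of weights or sample ratios improves on the single CV $Q_1$ with known mean, and $R^2\to\rho_1^2$ as $r_1\to\infty$.
\end{theorem}

\begin{proof}
For $i\ge2$ the vector $d_i$ vanishes on $\z$. So \eqref{eq:split} applies with the single piece $u$ and the set $\{1\}$, and it gives $R^2\le\rho_1^2$. For $\alpha=(-\rho_1/\tau_1,0,\dots,0)$ we have $\tilde Q(\alpha)-W=(\rho_1/\tau_1)\,u_{\z_1^2}[Q_1]$. This has variance $\rho_1^2\sigma^2/(Nr_1)$, which gives the lower bound.
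\end{proof}

The two estimators meet their ceilings for different reasons. In W-RDiff, only $Q_1$ acts on the high-fidelity average. In MFMC every model acts on it, but each on a piece of its own.

\section{Convergent approximate control variates}\label{sec:acv}

We now turn to estimators in which several models act on the same piece.

\subsection{Non-recursive estimators}

\begin{definition}[ACV-IS and ACV-MF]
In both estimators, $\z_i^1=\z$ and $\z_i^2=\z_i\supseteq\z$ for all $i$. In ACV-IS the sets $\z_i\setminus\z$ are pairwise disjoint. In ACV-MF the sets $\z$ and $\z_i$ are initial segments of one sequence of samples.
\end{definition}

Only the condition $\z_i^1=\z$ is needed for convergence.

\begin{theorem}[Convergence to the optimal CV]\label{th:acv}
Let $\z_i^1=\z$ for all $i$, and let the sets $\z_i^2$ be arbitrary. Then
\begin{equation}\label{eq:rate}
0\;\le\;R^2_{\OCV}-R^2\;\le\;\bigg(\sum_{i=1}^M\frac{|\beta_i|\,\tau_i}{\sqrt{r_i}}\bigg)^2 .
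\end{equation}
In particular, $R^2\to R^2_{\OCV}$ for both ACV-IS and ACV-MF as all $r_i\to\infty$.
\end{theorem}

\begin{proof}
Apply \eqref{eq:split} with the single piece $u$ and the set of all models. This gives $R^2\le R^2_{\OCV}$. For $\alpha=\beta$ we have $\tilde Q(\alpha)-W=-\sum_i\beta_i\,u_{\z_i^2}[Q_i]$. By the triangle inequality, its standard deviation is at most $\sum_i|\beta_i|\sigma_i/\sqrt{Nr_i}$.
\end{proof}

This completes the proof of the three main theorems. The bound \eqref{eq:rate} is uniform in $N$. It is an equality for ACV-MF with $M=1$, which coincides with MFMC and has gap $\rho_1^2/r_1$. Table~\ref{tab:summary} collects the choices made in the three proofs.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|c|c|c|}
\hline
Estimator & Pieces $p_k$ & Sets $S_k$ & Ceiling on $R^2$\\
\hline\hline
MFMC & $d_1,\dots,d_M,\ u_{\z_M}$ & $\{1\},\dots,\{M\},\ \emptyset$ & $\max_i\rho_i^2$\\
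W-RDiff & $u$ & $\{1\}$ & $\rho_1^2$\\
ACV-IS, ACV-MF & $u$ & $\{1,\dots,M\}$ & $R^2_{\OCV}$\\
\hline
\end{tabular}
\caption{The three applications of Proposition~\ref{prop:split}.}
\label{tab:summary}
\end{table}

The matrix formulas for $R^2$ in \cite{GGEJ} were not needed, but they are easily recovered. For ACV-IS and ACV-MF put
\[
F_{ij}=N\,d_i\cdot d_j=1-\frac1{r_i}-\frac1{r_j}+\frac{|\z_i\cap\z_j|}{Nr_ir_j},
\]
as in \cite{BLWL}, and note that $N\,d_i\cdot u=1-1/r_i=F_{ii}$. Let $C$ be the covariance matrix of the $Q_i$, let $a_i=F_{ii}\rho_i\sigma_i$, and let $\circ$ denote the entrywise product. By \eqref{eq:product}, the normal equations for $\alpha$ give $R^2=a^{T}(C\circ F)^{-1}a$ whenever the inverse exists.

\subsection{Partially recursive estimators}

The identity also determines the limit of the hybrid estimator of \cite{GGEJ}, which adds one recursive step to ACV-MF.

\begin{definition}[ACV-KL]
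Fix $1\le L\le K\le M$. Take the sets $\z_i$ of ACV-MF, with $\z_L\subseteq\z_i$ for $i>K$. Let $\z_i^2=\z_i$ for all $i$, $\z_i^1=\z$ for $i\le K$, and $\z_i^1=\z_L$ for $i>K$.
\end{definition}

\begin{corollary}[Limit of ACV-KL]
The ACV-KL estimator satisfies $R^2\to R^2_{\{1,\dots,K\}}$ as $r_1,\dots,r_K\to\infty$.
\end{corollary}

\begin{proof}
The piece $u-u_{\z_L}$ is orthogonal to every vector that is constant on $\z_L$. This includes $u_{\z_L}$ and each $d_i$ with $i>K$. So \eqref{eq:split}, applied to $u=(u-u_{\z_L})+u_{\z_L}$, gives
\[
R^2\le\Big(1-\frac1{r_L}\Big)R^2_{\{1,\dots,K\}}+\frac1{r_L}R^2_{\OCV}.
\]
For the matching lower bound, set $\alpha_i=0$ for $i>K$ and apply Theorem~\ref{th:acv} to the first $K$ models.
\end{proof}

\section{Model problem}\label{sec:example}

The bounds can be evaluated by hand for the monomial example of \cite{GGEJ}. Here $\omega$ is uniform on $(0,1)$, $Q=\omega^5$, and $Q_i=\omega^{5-i}$ for $i=1,\dots,4$. Direct integration gives $\sigma^2=25/396$ and $1-\rho_i^2=i^2/(11-i)^2$. By Theorems~\ref{th:mfmc} and~\ref{th:rdiff}, both recursive estimators have $1-R^2\ge1/100$.

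The residual for the set of all models is, up to an additive constant, the monic shifted Legendre polynomial of degree five:
\[
Y_{\{1,2,3,4\}}=\omega^5-\tfrac52\omega^4+\tfrac{20}{9}\omega^3-\tfrac56\omega^2+\tfrac5{42}\omega,
\qquad \Var Y_{\{1,2,3,4\}}=\frac1{11\cdot252^2}.
\]
Hence $1-R^2_{\OCV}=1/44100$, and $\big(\sum_i|\beta_i|\tau_i\big)^2<39.6$. Theorem~\ref{th:acv} then gives
\[
\frac1{44100}\;\le\;1-R^2\;\le\;\frac1{44100}+\frac{39.6}{\min_ir_i}
\]
for ACV-IS and ACV-MF. Once $\min_ir_i\ge4000$, both have smaller variance than any MFMC or W-RDiff estimator with the same $N$. In the limit they improve on the recursive ceiling by a factor of $441$.

\section{Conclusion}

We have derived the ceilings of the recursive estimators and the convergence of the non-recursive ones from a single identity. For each sampling scheme it suffices to choose an orthogonal splitting of the high-fidelity weights and to list the models that act on each piece. If at most one model acts on each piece, the estimator cannot beat the best single control variate. If all the models share the whole average, the gap to the optimal control variate is at most the error from estimating their means. The argument relies on deterministic weights, so it does not address weights estimated from the same samples.

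\end{document}
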